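\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hull}{\mathcal{H}}
\newcommand{\procs}{\mathcal{P}}
\newcommand{\R}{{\bf R}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\bfv}{{\bf v}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\alghead}[1]{\par\medskip\hrule\smallskip\noindent #1\par\smallskip\hrule}

\title{Byzantine Vector Consensus in Complete Graphs\\ with Faulty Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ processes holds a vector in $\R^d$, and up to $f$ of them are Byzantine. In {\em Byzantine vector consensus} (BVC), the non-faulty processes must agree on a point in the convex hull of their inputs. Vaidya and Garg determined how many processes this requires in a complete graph with reliable links. We remove the assumption of reliability. At {\em every} process, up to $k$ incoming links may lose messages, and up to $b$ further incoming links may behave arbitrarily. The processes do not know which links these are.
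\begin{itemize}
\item Exact BVC is solvable in a synchronous system if and only if
\[ n>\max\bigl(3f+4b+2k,\ (d+1)(f+b)+k+\lfloor k/d\rfloor\bigr). \]
\item Approximate BVC is solvable in an asynchronous system if and only if
\[ n>\max\bigl(3f+4b+2k,\ (d+2)(f+b)+k+\lfloor (k+b)/d\rfloor\bigr). \]
\end{itemize}
The two bounds of Vaidya and Garg are the case $k=b=0$.

As an application, we consider asynchronous algorithms that wait for $n-f$ messages in each round and discard the late ones. With no limit on memory or message size, their exact threshold is $n>\max(5f,(d+2)f+\lfloor f/d\rfloor)$. The earlier algorithm with this communication pattern uses $(d+4)f+1$ processes.
\end{abstract}

\section{Introduction}
\label{s_intro}

We study Byzantine vector consensus (BVC) when links, as well as processes, can fail. Let $\procs=\{p_1,\dots,p_n\}$, $n\geq 2$, be the set of processes. Each has an input in $\R^d$, $d\geq1$. There is a directed link for every ordered pair of processes, and a receiver knows on which link a message arrives. The link from a process to itself is always reliable. The following faults may occur together.
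\begin{itemize}
\item Up to $f$ processes are {\em faulty} and behave arbitrarily.
\item At each non-faulty process, up to $k$ incoming links are {\em lossy}. Such a link may drop any of its messages.
\item At each non-faulty process, up to $b$ other incoming links are {\em corrupting}. Such a link may drop, alter or invent messages.
\end{itemize}
The remaining links are {\em reliable}. The faulty processes and links are unknown to the algorithm. They are fixed throughout an execution, except in Section \ref{s_simple}, where the faulty links move. All algorithms are deterministic and use no signatures.

Up to $n(k+b)$ links can fail, so link faults cannot be charged to a few additional faulty processes. Nor can they simply be masked by relaying, because {\em all} the links from a non-faulty process to the others may be faulty. Such a process must still decide correctly.

\paragraph{Exact BVC:} There are three requirements.
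\begin{itemize}
\item {\em Agreement}: All non-faulty processes decide the same vector.
\item {\em Validity}: Their decisions lie in the convex hull of their inputs.
\item {\em Termination}: Each of them eventually decides.
\end{itemize}

\paragraph{Approximate BVC:} Agreement is relaxed to {\em $\epsilon$-agreement}: two non-faulty decisions differ by at most $\epsilon>0$ in every coordinate. As in \cite{VG}, the inputs for this version lie in a known box $[\nu,U]^d$. We take $U-\nu>\epsilon$, since the problem is trivial otherwise. In an asynchronous system, a process may go on relaying messages after it has decided. In our algorithms it sends only finitely many.

\medskip
For reliable links, Vaidya and Garg \cite{VG} proved that synchronous Exact BVC is solvable precisely when $n>\max(3f,(d+1)f)$, and asynchronous Approximate BVC precisely when $n>(d+2)f$. Mendes and Herlihy \cite{MH} found the second bound independently. Later work improved the convergence rate \cite{FN,Melnyk} and the communication cost \cite{DGP}, and treated abstract convexity spaces \cite{NR}. Vaidya \cite{V} gave a necessary condition and a sufficient condition, which differ for $d>1$, for iterative algorithms in incomplete graphs. The Byzantine results in these papers assume reliable links.

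Link faults are well studied for {\em scalar} consensus, both on their own \cite{SW,SWK,Biely07} and together with process faults \cite{BSW}. The models of \cite{SWK,BSW} also limit the number of faulty outgoing links of each process. Albouy et al.\ \cite{AFRT} study Byzantine reliable broadcast with message loss. We know of no earlier tight bound for vector consensus with both Byzantine processes and faulty links.

Our main results are the following.
\begin{itemize}
\item Exact BVC is solvable in a synchronous system if and only if
\begin{equation}
n\ \geq\ \max\Bigl(3f+4b+2k,\ \ (d+1)(f+b)+k+\Bigl\lfloor \frac kd\Bigr\rfloor\Bigr)+1 \tag{S}\label{e_S}
\end{equation}
(Theorems \ref{t_sync_nec} and \ref{t_sync_suff}).
\item Approximate BVC is solvable in an asynchronous system if and only if
\begin{equation}
n\ \geq\ \max\Bigl(3f+4b+2k,\ \ (d+2)(f+b)+k+\Bigl\lfloor \frac{k+b}d\Bigr\rfloor\Bigr)+1 \tag{A}\label{e_A}
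\end{equation}
(Theorems \ref{t_async_nec} and \ref{t_async_suff}).
\end{itemize}
The term $3f+4b+2k$ is the scalar bound, and terms of this shape are familiar from the work above. The contribution lies in the terms that depend on $d$. In them, a corrupting link costs about as much as a Byzantine process, whereas a lossy link costs only $1+1/d$ processes. Both algorithms rest on one counting argument (Lemma \ref{l_count}), which turns pairwise intersections into $(d+1)$-wise intersections in logarithmically many rounds.

The algorithms are designed for resilience, not for efficiency. In each phase a process sends $n^{O(1+\log d)}$ vectors, and its local computation is an exhaustive search of exponential size.

\subsubsection*{Restricted Communication Pattern}

The simplest asynchronous algorithms, such as that of Dolev et al.\ \cite{DLPSW}, wait for $n-f$ messages in each round and discard the rest. Vaidya and Garg \cite{VG} solve Approximate BVC in this way with $(d+4)f+1$ processes. For scalars, Attiya, Flam and Welch \cite{AFW} showed that this communication pattern alone forces $n>5f$. In Section \ref{s_simple} we show that its threshold in every dimension is
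\[ n\ \geq\ \max\bigl(5f,\ (d+2)f+\lfloor f/d\rfloor\bigr)+1 . \]
For $d\geq3$, the pattern therefore costs only $\lfloor f/d\rfloor$ extra processes, and none when $f<d$. The bound $(d+4)f+1$ in \cite{VG} is stated for algorithms whose state and messages are a single vector. We do not impose that further restriction.

\subsubsection*{Notations}

$\hull(Y)$ is the convex hull of $Y$. A link is {\em silent} if it delivers nothing. For $r\geq1$ and an integer $c\geq0$, let
\[ \varphi(r,c)=(r+1)\Bigl(f+b+\frac cr\Bigr)=(r+1)(f+b)+c+\frac cr . \]
Since $n$ is an integer, our two conditions can be rewritten as
\begin{align*}
\eqref{e_S}&\iff n>3f+4b+2k\ \text{ and }\ n>\varphi(d,k),\\
\eqref{e_A}&\iff n-f>\varphi(1,k+b)\ \text{ and }\ n-f>\varphi(d,k+b).
\end{align*}
Here $n-f>\varphi(1,k+b)$ is the same as $n>3f+4b+2k$, and it implies $n>\varphi(1,k)$.

Define integers $2=s_0<s_1<\dots<s_L=d+1$ by
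\begin{equation}
s_{i+1}=\max\Bigl(s_i+1,\ \Bigl\lfloor\frac{2s_i(d+1)}{s_i+d+1}\Bigr\rfloor\Bigr)\qquad\text{as long as } s_i\leq d,
\label{e_seq}
\end{equation}
and put $T=L+2$. Appendix \ref{a_L} shows that $T=O(1+\log d)$.

\section{Synchronous Systems}
\label{s_sync}

\subsection{Necessary Condition for Exact BVC}

The lower bounds combine the simplex of inputs used in \cite{VG} with indistinguishability arguments in the style of Fischer, Lynch and Merritt \cite{FLM}. Let $\bfe_0=(\nu,\dots,\nu)$. For $1\leq j\leq d$, obtain $\bfe_j$ from $\bfe_0$ by raising coordinate $j$ to $U$. Any two of these points violate $\epsilon$-agreement. They are affinely independent, so for $1\leq r\leq d$ and $0\leq i\leq r$,
\begin{equation}
\bigcap_{0\leq j\leq r,\ j\neq i}\hull(\{\bfe_l: 0\leq l\leq r,\ l\neq j\})=\{\bfe_i\}.
\label{e_facets}
\end{equation}

\begin{lemma}
\label{l_partition}
Let $W$ be a set with $\varphi(1,c)<|W|\leq\varphi(d,c)$. Then $W$ has a partition into non-empty sets $X_0,\dots,X_r$, where $2\leq r\leq d$, and each $X_j$ has a partition into possibly empty sets $F_j,B_j,K_j$, such that
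\[ |F_j|\leq f,\quad |B_j|\leq b\quad\text{for all } j,\qquad\quad \sum_{j\neq i}|K_j|\leq c\quad\text{for all } i. \]
\end{lemma}
\begin{proof}
Let $c_0=\lfloor c/d\rfloor$, and choose integers $c_1,\dots,c_d\geq c_0$ with sum $c$. For every $i$ we have $\sum_{j\neq i}c_j=c+c_0-c_i\leq c$. Give $F_j,B_j,K_j$ the capacities $f,b,c_j$, for $0\leq j\leq d$. The total capacity is $\lfloor\varphi(d,c)\rfloor\geq|W|$. Distribute $W$ within these capacities, discard the empty groups $X_j$, and renumber. Each group has at most $f+b+c$ members, and $|W|>2(f+b+c)$, so at least three groups remain.
\end{proof}

\begin{theorem}
\label{t_sync_nec}
Condition \eqref{e_S} is necessary for Exact BVC, and even for Approximate BVC, in a synchronous system.
\end{theorem}
\begin{proof}
Suppose that \eqref{e_S} fails and that a correct algorithm exists. We build several executions together, round by round. Links that are not mentioned are reliable. Where we do not specify what a faulty process sends, it sends some fixed message.

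{\em Case 1: $n\leq3f+4b+2k$.} Partition $\procs$ into $F,X_0,X_1$ with $|F|\leq f$ and $1\leq|X_i|\leq f+2b+k$. Split $X_i$ into $F_i,B_i,B_i',K_i$, of sizes at most $f,b,b,k$. We define executions $E,E_0,E_1$. In all three, the links from $K_{1-i}$ to $X_i$ are lossy and silent, for $i=0,1$.
\begin{itemize}
\item In $E$, the set $F$ is faulty. For $i=0,1$, the processes of $X_i$ have input $\bfe_i$, and the links from $B_{1-i}$ to $X_i$ are corrupting.
\item In $E_i$, the set $F_{1-i}$ is faulty. All other processes have input $\bfe_i$, and the links from $B'_{1-i}$ to $X_i$ are corrupting.
\end{itemize}
Let $u\in X_i$. In both $E$ and $E_i$, process $u$ receives from $w\in F\cup B_{1-i}$ what $w$ sends to it in $E_i$. It receives from $w\in F_{1-i}\cup B'_{1-i}$ what $w$ sends to it in $E$. This is allowed: in the execution just named, $w$ is non-faulty and the link is reliable, while in the other one $w$ is faulty or the link is corrupting.

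By induction on the rounds, the processes of $X_i$ cannot tell $E$ from $E_i$. Validity in $E_i$ makes them decide $\bfe_i$. Thus $E$ violates $\epsilon$-agreement.

{\em Case 2: $3f+4b+2k<n\leq\varphi(d,k)$.} Apply Lemma \ref{l_partition} with $W=\procs$ and $c=k$. We define executions $E_0,\dots,E_r$. In all of them, the links from $K_l$ to $X_i$ are lossy and silent whenever $l\neq i$. This gives each process at most $k$ lossy incoming links. In $E_j$, the set $F_j$ is faulty, and the links from $B_j$ to $\procs\setminus X_j$ are corrupting. The processes of $X_i$, $i\neq j$, have input $\bfe_i$. The non-faulty processes of $X_j$ have input $\bfe_l$ for some $l\leq r$ with $l\neq j$.

We maintain the invariant that each $w\in X_i$ has one common state in all the executions $E_j$ with $j\neq i$. In $E_j$, the faulty processes and the corrupting links deliver to $\procs\setminus X_j$ the messages that the senders produce in their common states.

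To check the invariant, let $u\in X_i$ and $j\neq i$. In $E_j$, process $u$ receives nothing from $\bigcup_{l\neq i}K_l$. From every other $w$ it receives the message determined by the common state of $w$. For $w\in F_j\cup B_j$ this holds by construction, and for $w\notin X_j$ it holds because $w$ is in its common state. So what $u$ receives does not depend on $j$, and the invariant is preserved.

No non-faulty process has input $\bfe_j$ in $E_j$. By validity and \eqref{e_facets}, the processes of $X_i$ decide $\bfe_i$ in every $E_j$ with $j\neq i$. Hence both $\bfe_1$ and $\bfe_2$ are decided in $E_0$, a contradiction.
\end{proof}

\subsection{Sufficient Condition for Exact BVC}
\label{ss_sync_suff}

The algorithm of \cite{VG} starts by delivering every non-faulty input to every process, which is now impossible. Instead, each process will compute a point that all non-faulty processes can recognize as valid, although their information differs.

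The processes use a {\em full-information exchange} of $T$ rounds. The {\em view} of $u$ at time $0$ is its starting vector. In round $t$, each process sends its view at time $t-1$ to all processes, itself included. Its view at time $t$ is the $n$-tuple of messages received, with $\bot$ in place of a missing or ill-formed message. (A well-formed view at time $t\geq1$ is an $n$-tuple whose entries are $\bot$ or well-formed views at time $t-1$.)

A {\em scenario} is a possible execution of this exchange. It specifies a set of at most $f$ faulty processes, the lossy and corrupting links of each round, and the views of the non-faulty processes. For later use, we let the faulty links of a scenario change from round to round, within the bounds $k$ and $b$. Let $\hull(\sigma)$ be the convex hull of the starting vectors of the processes that are non-faulty in scenario $\sigma$. Write $\sigma\sim_t\sigma'$ if some process is non-faulty in both scenarios and has the same view at time $t$ in both.

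\alghead{{\bf Procedure Certify} at process $u$:}
\begin{enumerate}
\item Perform the exchange, starting from the current state $\bfv_u\in\R^d$.
\item Let $\Sigma_u$ be the set of scenarios in which $u$ is non-faulty and has, at time $T$, the view it has just obtained. Let $\Sigma_u^+$ be the set of scenarios $\sigma'$ such that $\sigma'\sim_T\sigma$ for some $\sigma\in\Sigma_u$. Put
\[ \Gamma_u=\bigcap_{\sigma\in\Sigma_u}\hull(\sigma),\qquad \Gamma_u^+=\bigcap_{\sigma\in\Sigma_u^+}\hull(\sigma). \]
\item Return $\Gamma_u$ and the lexicographically least point $\bfz_u$ of $\Gamma_u^+$.
\end{enumerate}
\hrule\medskip

We prove below that $\Gamma_u^+$ is non-empty. Appendix \ref{a_finite} shows that finitely many scenarios suffice to compute both sets. The consensus algorithm combines Certify with the rotating king of Berman, Garay and Perry \cite{BGP}.

\alghead{{\bf Exact BVC algorithm} under condition \eqref{e_S}:}
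\smallskip\noindent
Each process $u$ sets $\bfv_u$ to its input. For $i=1,\dots,\min(n,\,f+3k+6b+1)$, it performs the following phase, with $p_i$ as king.
\begin{enumerate}
\item Run Certify.
\item The king sends $\bfz_{p_i}$ to all processes.
\item A process that received a vector from the king echoes it to all processes.
\item If one vector $\bfz$ makes up more than half of the vectors that $u$ received in Step 3, and $\bfz\in\Gamma_u$, then set $\bfv_u=\bfz$.
\end{enumerate}
After the last phase, decide $\bfv_u$.
\smallskip\hrule\medskip

As in \cite{MH}, the geometric ingredient of the proof is Helly's theorem.

\begin{theorem}[Helly's Theorem \cite{Helly}]
\label{t_helly}
A finite or infinite family of compact convex sets in $\R^d$ has a common point if every $d+1$ of its members, not necessarily distinct, have one.
\end{theorem}

The next lemma supplies the hypothesis of Helly's theorem, both here and in Section \ref{s_async}. One may think of $A_t(I)$ as the set of processes that cannot tell the scenarios indexed by $I$ apart at time $t$.

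\begin{lemma}
\label{l_count}
Let $W$ be a finite set with $|W|>\varphi(1,c)$ and $|W|>\varphi(d,c)$, and let $F_0,\dots,F_d$ be sets of size at most $f$. Suppose that sets $A_t(I)\subseteq W$ are given for $0\leq t\leq L$ and non-empty $I\subseteq\{0,\dots,d\}$, with these properties.
\begin{enumerate}
\item[(a)] If $I\cap I'\neq\emptyset$, then $A_t(I)\cap A_t(I')\subseteq A_t(I\cup I')$.
\item[(b)] If $t\geq1$ and $A_t(I)\neq\emptyset$, then at most $c+|I|\,b$ members of $W\setminus\bigcup_{j\in I}F_j$ lie outside $A_{t-1}(I)$.
\item[(c)] $A_L(I)\neq\emptyset$ whenever $|I|=2$.
\end{enumerate}
Then $A_0(\{0,\dots,d\})\neq\emptyset$.
\end{lemma}
\begin{proof}
We show by induction on $i$ that $A_{L-i}(I)\neq\emptyset$ whenever $|I|=s_i$. The case $i=0$ is (c), and the case $i=L$ is the lemma. For the inductive step, write $s=s_i$, $s'=s_{i+1}$ and $t=L-i$. By \eqref{e_seq}, $2\leq s\leq d$ and $s<s'<2s$.

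Suppose that $A_{t-1}(J)=\emptyset$ for some $J$ of size $s'$. Let $W'=W\setminus\bigcup_{j\in J}F_j$, and fix $w\in W'$. Consider the $s$-element subsets $I\subseteq J$ for which $w\in A_{t-1}(I)$. Any two of them intersect, since $s'<2s$. If they covered $J$, then (a) would give $w\in A_{t-1}(J)$. So some index of $J$ lies in none of them. A given index lies in a fraction $s/s'$ of all the $s$-element subsets of $J$. Therefore $w\notin A_{t-1}(I)$ for at least this fraction of them.

On the other hand, the inductive hypothesis and (b) give $|W'\setminus A_{t-1}(I)|\leq c+sb$ for every $s$-element subset $I$ of $J$. Averaging over $I$ yields $|W'|\,s/s'\leq c+sb$, and hence
\begin{equation}
|W|\ \leq\ s'f+|W'|\ \leq\ s'\Bigl(f+b+\frac cs\Bigr).
\label{e_count}
\end{equation}

If $s'=s+1$, the right side of \eqref{e_count} is $\varphi(s,c)$. The function $\varphi(r,c)$ is convex in $r$, so $\varphi(s,c)\leq\max(\varphi(1,c),\varphi(d,c))<|W|$, a contradiction.

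Otherwise $s'\leq 2s(d+1)/(s+d+1)$, and the right side of \eqref{e_count} is at most
\[ \frac{2s}{s+d+1}\,\bigl((d+1)(f+b)+c\bigr)\ +\ \frac{d+1-s}{s+d+1}\,(2c). \]
This is a convex combination of two numbers, which are at most $\varphi(d,c)$ and $\varphi(1,c)$ respectively. It is therefore smaller than $|W|$, again a contradiction.
\end{proof}

\begin{lemma}
\label{l_certify}
Assume \eqref{e_S}, and let $\tau$ be the scenario that actually occurs in Certify. For all non-faulty processes $u$ and $v$,
\[ \emptyset\neq\Gamma_u^+\subseteq\Gamma_v\subseteq\hull(\tau). \]
\end{lemma}
\begin{proof}
Since $\tau\in\Sigma_v$, we have $\Gamma_v\subseteq\hull(\tau)$. Every $\sigma\in\Sigma_v$ satisfies $\sigma\sim_T\tau$, and $\tau\in\Sigma_u$. So $\Sigma_v\subseteq\Sigma_u^+$, which gives $\Gamma_u^+\subseteq\Gamma_v$. To prove non-emptiness we make two observations.

{\em Observation 1: Suppose that a process $x$ is non-faulty in $s$ given scenarios and has the same view at time $t\geq1$ in all of them. Among the processes that are non-faulty in all $s$ scenarios, all but at most $k+sb$ have the same view at time $t-1$ in all of them.}

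Indeed, exclude the processes whose link to $x$ in round $t$ is lossy in the first scenario, or corrupting in any of the $s$ scenarios. Let $w$ be one of the remaining processes. In the first scenario, the entry for $w$ in the view of $x$ is not $\bot$. This entry is the same in every scenario, and in each it arrived over a non-corrupting link. In each, it is therefore the view of $w$ at time $t-1$.

{\em Observation 2: If $t\geq1$ and $\sigma\sim_t\sigma'\sim_t\sigma''$, then $\sigma\sim_{t-1}\sigma''$.}

Apply Observation 1 to both pairs. At most $3f+2(k+2b)<n$ processes are faulty in one of the three scenarios or exceptional for one of the pairs. Any other process has the same view at time $t-1$ in all three.

Any two members of $\Sigma_u^+$ are joined by a chain of three $\sim_T$ steps, passing through two members of $\Sigma_u$. A view contains the previous view of the same process, so $\sim_T$ implies $\sim_{T-1}$. Two uses of Observation 2 now show that any two members of $\Sigma_u^+$ are related by $\sim_{T-2}$, which is $\sim_L$.

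Take $\sigma_0,\dots,\sigma_d\in\Sigma_u^+$, with faulty sets $F_0,\dots,F_d$. Let $A_t(I)$ be the set of processes that are non-faulty, and have the same view at time $t$, in all $\sigma_j$ with $j\in I$. We apply Lemma \ref{l_count} with $W=\procs$ and $c=k$. Property (a) is transitivity of equality, (b) is Observation 1, and (c) has just been shown. So some process is non-faulty in all $d+1$ scenarios and has the same starting vector in all of them. This vector lies in $\bigcap_j\hull(\sigma_j)$. By Theorem \ref{t_helly}, $\Gamma_u^+\neq\emptyset$.
\end{proof}

\begin{theorem}
\label{t_sync_suff}
Condition \eqref{e_S} is sufficient for Exact BVC in a synchronous system. The algorithm takes $O((1+f+k+b)(1+\log d))$ rounds.
\end{theorem}
\begin{proof}
Each phase takes $T+2$ rounds, which gives termination and the round bound. A non-faulty process $u$ adopts only points of $\Gamma_u$. By Lemma \ref{l_certify}, the convex hull of the non-faulty states never grows. This proves validity. It also shows that once these states are equal, they stay equal. It remains to find a phase that makes them equal.

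Give a link the cost $0$, $1$ or $2$ according as it is reliable, lossy or corrupting. The links into a non-faulty process have total cost at most $\lambda=k+2b$. For a non-faulty process $p$, let ${\rm out}(p)$ be the total cost of its links to non-faulty processes. Put $g=n-2f-\lambda$, and call $p$ {\em good} if ${\rm out}(p)<g$.

Since $n>3f+2\lambda$, we have $g>\lambda$ and $g>n/3$. The average of ${\rm out}(p)$ over the non-faulty processes is at most $\lambda$. Hence a good process exists, and at most $n\lambda/g\leq3\lambda$ non-faulty processes are not good. So one of the $\min(n,f+3\lambda+1)$ kings, say $p$, is non-faulty and good.

Consider the phase of $p$ and a non-faulty process $u$. Give each process $w$ the score $+1$ if $u$ receives $\bfz_p$ from $w$ in Step 3, the score $-1$ if it receives another vector, and $0$ otherwise. A non-faulty $w$ scores at least $1-{\rm cost}(p,w)-{\rm cost}(w,u)$. A faulty $w$ scores at least $-1$. The total score is thus at least
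\[ n-2f-{\rm out}(p)-\lambda\ =\ g-{\rm out}(p)\ >\ 0. \]
So $\bfz_p$ makes up more than half of the vectors received by $u$. By Lemma \ref{l_certify}, $\bfz_p\in\Gamma_u$. Every non-faulty process therefore adopts $\bfz_p$, and agreement follows.
\end{proof}

\section{Asynchronous Systems}
\label{s_async}

A reliable link now delivers each message after an arbitrary finite delay. Throughout this section, $c=k+b$.

\subsection{Necessary Condition for Approximate Asynchronous BVC}

\begin{theorem}
\label{t_async_nec}
Condition \eqref{e_A} is necessary for Approximate BVC in an asynchronous system.
\end{theorem}
\begin{proof}
An asynchronous algorithm remains correct when it is run in lock step. So Theorem \ref{t_sync_nec} gives $n-f>\varphi(1,c)$. Suppose that $n-f\leq\varphi(d,c)$. Fix a set $F$ of $f$ processes, and apply Lemma \ref{l_partition} to $W=\procs\setminus F$.

In execution $E$, the processes of $F$ are faulty and send nothing. The processes of $X_i$ have input $\bfe_i$. The links from $K_l$ to $X_i$ are silent whenever $l\neq i$. Each process has at most $k+b$ such incoming links, so up to $k$ of them can be lossy and the rest corrupting. All other links are reliable. All processes of $W$ decide by some time $t^*$.

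For $0\leq j\leq r$, define execution $E_j$ as follows. The faulty set is $F_j$. The links from $B_j$ to $W\setminus X_j$ are corrupting, and all other links are reliable. The processes of $W\setminus X_j$ have the same inputs as in $E$. The remaining non-faulty processes have input $\bfe_l$ for some $l\leq r$ with $l\neq j$. Up to time $t^*$:
\begin{itemize}
\item the processes of $F$ take no steps;
\item messages on the links that are silent in $E$ are delayed;
\item the processes of $F_j$ and the corrupting links deliver to $W\setminus X_j$ exactly what was delivered in $E$;
\item the processes of $W\setminus X_j$, and the other messages among them, are scheduled as in $E$.
\end{itemize}
After $t^*$ the execution continues fairly, and all delayed messages arrive.

Up to time $t^*$, the processes of $W\setminus X_j$ cannot tell $E_j$ from $E$. No non-faulty process has input $\bfe_j$ in $E_j$. By validity and \eqref{e_facets}, the processes of $X_i$ decide $\bfe_i$ in $E$, for every $i$. This violates $\epsilon$-agreement.
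\end{proof}

\subsection{Sufficient Condition for Approximate Asynchronous BVC}

The algorithm builds on the witness technique of Abraham, Amit and Dolev \cite{AAD}, in the form given to it by Sakavalas, Tseng and Vaidya \cite{STV} for scalar consensus in a known directed graph. From \cite{STV} we take the idea of flooding values until they are complete and consistent under some guess of the faults, and of letting other processes confirm them later. Here the guess must include the working links, and Lemma \ref{l_count} provides a vector that can be confirmed.

States are updated by the MidExtremes rule of F\"ugger and Nowak \cite{FN}. For a finite non-empty $Z\subseteq\R^d$, let ${\rm mid}(Z)$ be the midpoint of a pair of points of $Z$ at maximum Euclidean distance. We use a slightly weaker form of their estimate, proved in Appendix \ref{a_mid} for completeness.

\begin{lemma}[\cite{FN}]
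\label{l_mid}
Let $Z$ and $Z'$ be finite subsets of a set of Euclidean diameter $D$, with $Z\cap Z'\neq\emptyset$. Then $\|{\rm mid}(Z)-{\rm mid}(Z')\|\leq\sqrt{8/9}\,D$.
\end{lemma}

The algorithm has $M=\lceil 2\log_{9/8}(\sqrt d\,(U-\nu)/\epsilon)\rceil$ phases. Messages carry their phase number, and separate records are kept for each phase.

\paragraph{Flooding:}
A {\em route} of length $t$ is a sequence $\rho=(w_0,\dots,w_t)$ of processes, with repetitions allowed. We write $\rho u$ for $\rho$ extended by $u$. When $u$ starts a phase, it records its state $\bfv_u$ for the route $(u)$ and sends $((u),\bfv_u)$ to all processes, itself included.

Suppose that $u$ receives $(\rho,\bfx)$ on the link from $w$, where $\bfx\in\R^d$ and $\rho$ is a route of length less than $T$ ending in $w$. If $u$ has no record for $\rho u$, it records $\bfx$ for $\rho u$. It then sends $(\rho u,\bfx)$ to all processes, provided that $\rho u$ has length less than $T$. A process applies this relay rule to all $M$ phases at all times.

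\paragraph{Confirmed points:}
A {\em suspicion} $S$ consists of a set $F^S$ of at most $f$ processes and, for each process $v$, a set $B^S_v$ of at most $b$ other processes. It is a guess at the faulty processes and the corrupting links. A route $(w_0,\dots,w_t)$ is {\em $S$-clean} if it contains no process of $F^S$, and $w_{i-1}\notin B^S_{w_i}$ for $1\leq i\leq t$. At any moment of a phase, let
\[ C_u=\bigcap_{S:\ u\notin F^S}\hull\bigl(\{\text{vectors that $u$ has recorded for $S$-clean routes}\}\bigr). \]
This set can only grow during the phase.

\paragraph{Explanations:}
Let $W\subseteq\procs$ with $|W|\geq n-f$. For each $v\in W$, let $N(v)\subseteq W$ with $|W\setminus N(v)|\leq c$. An {\em $N$-route} is a route in $W$ with $w_{i-1}\in N(w_i)$ for all $i\geq1$. Given also a map $\bfy:W\to\R^d$, we call $(W,N,\bfy)$ an {\em explanation} at $u\in W$ if, for every $N$-route $(w_0,\dots,w_T)$ with $w_T=u$, process $u$ has recorded $\bfy(w_0)$ for that route.

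For a suspicion $S$ and $q\in W\setminus F^S$, let $R(q,S)$ be the set of first processes of the $S$-clean $N$-routes of length $T-1$ that end in $q$. Define
\begin{equation}
\Lambda_u=\bigcap_{S}\ \bigcap_{q\in N(u)\setminus F^S}\hull\bigl(\bfy(R(q,S))\bigr).
\label{e_Lambda}
\end{equation}
The values of $\bfy$ used here have all been recorded by $u$. Finding an explanation and a point of $\Lambda_u$ is therefore a finite search followed by a linear program.

\alghead{{\bf Asynchronous Approximate BVC algorithm} under condition \eqref{e_A}:}
\smallskip\noindent
Each process $u$ sets $\bfv_u$ to its input and performs the following phase $M$ times.
\begin{enumerate}
\item Flood $\bfv_u$, and wait until an explanation exists at $u$. Fix one.
\item Choose $\bfz_u\in\Lambda_u$, and send it to all processes as a {\em proposal}.
\item Keep the first proposal of this phase that arrives on each link. Wait until the proposals on some $n-f-c$ links lie in $C_u$. Let $Z_u$ be the set of these proposals, and set $\bfv_u={\rm mid}(Z_u)$.
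\end{enumerate}
After the last phase, decide $\bfv_u$.
\smallskip\hrule\medskip

\begin{theorem}
\label{t_async_suff}
Condition \eqref{e_A} is sufficient for Approximate BVC in an asynchronous system.
\end{theorem}
\begin{proof}
We argue by induction on the phases. Fix a phase that all non-faulty processes eventually start. Let $H$ be the convex hull of the states with which they start it.

\paragraph{Part I: Every non-faulty process $u$ sends a proposal.}
Take $W$ to be the set of non-faulty processes, $N(v)$ to be those with a reliable link to $v$, and $\bfy(v)$ to be the starting state of $v$. This triple eventually becomes an explanation at $u$. So Step 1 ends, though possibly with a different explanation.

Now let $(W,N,\bfy)$ be any explanation at $u$. We show that $\Lambda_u\neq\emptyset$. Take $d+1$ pairs $(q_j,S_j)$, $0\leq j\leq d$, that occur in \eqref{e_Lambda}, and write $F_j=F^{S_j}$. For $0\leq t\leq L$, let $R^j_t$ be the set of first processes of the $S_j$-clean $N$-routes of length $L+1-t$ ending in $q_j$. Thus $R^j_0=R(q_j,S_j)$.

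We check the properties in Lemma \ref{l_count} for $A_t(I)=\bigcap_{j\in I}R^j_t$. Property (a) is immediate. If $t\geq1$ and $v\in A_t(I)$, then extending the routes backwards from $v$ shows that
\[ A_{t-1}(I)\ \supseteq\ N(v)\setminus\bigcup_{j\in I}\bigl(F_j\cup B^{S_j}_v\bigr), \]
which gives (b). Each $R^j_L=N(q_j)\setminus(F_j\cup B^{S_j}_{q_j})$ omits at most $f+b+c$ members of $W$. Since $|W|\geq n-f>2(f+b+c)$, property (c) follows.

The size conditions on $W$ hold by \eqref{e_A}. The lemma gives a process $x$ that belongs to every $R(q_j,S_j)$, so $\bfy(x)$ lies in all $d+1$ hulls. By Theorem \ref{t_helly}, $\Lambda_u\neq\emptyset$.

\paragraph{Part II: If $u$ and $v$ are non-faulty, then eventually $\bfz_u\in C_v$.}
Let $(W,N,\bfy)$ be the explanation used by $u$. Fix a suspicion $S$ with $v\notin F^S$. We choose a process $q$ that meets the following requirements.
\begin{center}
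\begin{tabular}{ll}
Requirement & Processes excluded, at most\\ \hline
$q\in N(u)$ & $f+k+b$\\
$q$ is non-faulty, and its link to $u$ is not corrupting & $f+b$\\
the link from $q$ to $v$ is reliable & $k+b$\\
$q\notin F^S\cup B^S_v$ & $f+b$
\end{tabular}
\end{center}
At most $3f+4b+2k<n$ processes are excluded, so $q$ exists.

Let $x\in R(q,S)$, and let $\rho$ be an $S$-clean $N$-route of length $T-1$ from $x$ to $q$. Process $u$ has recorded $\bfy(x)$ for $\rho u$. By the second requirement, $q$ really sent $(\rho,\bfy(x))$. It sent this message to all processes, and it sends no other vector for $\rho$. By the third requirement, $v$ eventually records $\bfy(x)$ for $\rho v$. By the fourth, $\rho v$ is $S$-clean.

So the hull indexed by $S$ in the definition of $C_v$ eventually contains $\hull(\bfy(R(q,S)))$, and hence $\bfz_u$. There are finitely many suspicions, which proves the claim.

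\paragraph{Part III: Termination, validity and $\epsilon$-agreement.}
A non-faulty process has reliable links from at least $n-f-c$ non-faulty processes. By Parts I and II, it completes Step 3. Thus all non-faulty processes complete the phase, and by induction they all decide.

Let $S^*$ be the suspicion that lists the actual faulty processes and the actual corrupting links into non-faulty processes. A vector recorded for an $S^*$-clean route is the starting state of a non-faulty process. Hence $Z_u\subseteq C_u\subseteq H$ for every non-faulty $u$. All new states lie in $H$, which proves validity.

Finally, let $u$ and $v$ be non-faulty. The sets of senders that they use in Step 3 have at least $n-2(f+c)>f+2b$ members in common. One of these is non-faulty and has non-corrupting links to both $u$ and $v$. Its proposal lies in $Z_u\cap Z_v$. By Lemma \ref{l_mid}, the phase multiplies the diameter of the non-faulty states by at most $\sqrt{8/9}$. This diameter is initially at most $\sqrt d\,(U-\nu)$, so after $M$ phases it is at most $\epsilon$.
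\end{proof}

\section{Approximate BVC with Restricted Round Structure}
\label{s_simple}

We first allow the faulty links of a synchronous system to move. The result is then applied to asynchronous rounds, in which a late message behaves like a lost one.

\paragraph{\normalfont\em Synchronous rounds with mobile link faults:}
The faulty processes are fixed, but the $k$ lossy and $b$ corrupting links into each process are chosen anew in every round. Faults of this kind are a classical obstacle to exact agreement \cite{SW,SWK}. For approximate agreement they cost no additional processes.

\begin{theorem}
\label{t_mobile}
Condition \eqref{e_S} is necessary and sufficient for Approximate BVC in a synchronous system with mobile link faults.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{t_sync_nec}. For sufficiency, each process $u$ starts from its input, repeats the following phase $M$ times, and decides its state. It runs Certify and sends $\bfz_u$ to all processes. It lets $Z_u$ be the set of received vectors that lie in $\Gamma_u$, and sets $\bfv_u={\rm mid}(Z_u)$.

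Scenarios were defined with mobile link faults, so Lemma \ref{l_certify} applies. Each $Z_u$ thus lies in the convex hull of the non-faulty states, which gives validity. Let $u$ and $v$ be non-faulty. Since $n>f+2(k+b)$, some non-faulty $w$ has reliable links to both in the last round of the phase. By Lemma \ref{l_certify}, $\bfz_w\in Z_u\cap Z_v$. Lemma \ref{l_mid} now gives $\epsilon$-agreement after $M$ phases, as in Theorem \ref{t_async_suff}.
\end{proof}

\paragraph{\normalfont\em Restricted asynchronous rounds:}
Let the system be asynchronous, with reliable links and $n>f$. In its round $t$, a process performs these steps.
\begin{enumerate}
\item Send one message, tagged $t$, to every process. Wait for messages tagged $t$ from $n-f-1$ other processes.
\item Compute a new local state from the old one and these messages. Discard all later messages tagged $t$.
\end{enumerate}
The local state and the messages may have any size. The rounds either go on forever, or stop after a number of rounds that is fixed in advance and the same for all processes.

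\begin{theorem}
\label{t_simple}
Approximate BVC is solvable in restricted asynchronous rounds if and only if
\[ n\ \geq\ \max\bigl(5f,\ (d+2)f+\lfloor f/d\rfloor\bigr)+1 . \]
\end{theorem}
\begin{proof}
The bound is \eqref{e_S} with $k=f$ and $b=0$. In each restricted round, a non-faulty process misses $f$ messages, and the messages it gets from non-faulty senders are unaltered. The non-faulty processes therefore go through the same states as in a synchronous execution with mobile link faults, for $k=f$ and $b=0$. Run the algorithm of Theorem \ref{t_mobile}. All non-faulty processes send in each of its $M(T+1)$ rounds, so none waits forever. This proves sufficiency.

For necessity, use the executions in the proof of Theorem \ref{t_sync_nec} with $k=f$ and $b=0$. In either case of that proof, each process has at most $f$ silent incoming links, and they are the same in all the executions. Silence further links, again the same in all the executions, until every process has exactly $f$. The indistinguishability arguments are unaffected.

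Now regard the silent links as reliable but slow: each round-$t$ message on them arrives just after its receiver has completed round $t$. Every non-faulty process then uses exactly $n-f-1$ messages of other processes in each round. We obtain legal executions in restricted asynchronous rounds, and the same contradiction.
\end{proof}

\section{Summary}

We have found the exact number of processes needed for synchronous Exact BVC, and for asynchronous Approximate BVC, when every process may have $k$ lossy and $b$ corrupting incoming links. The synchronous bound also holds for Approximate BVC when the faulty links move. This determines the resilience of asynchronous algorithms that discard late messages. We leave open whether these bounds can be met with communication and computation polynomial in both $n$ and $d$.

\appendix
\section*{Appendix}

\section{Length of the Sequence \eqref{e_seq}}
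\label{a_L}

Write $m=d+1$ and $s=s_i<m$. Both terms in \eqref{e_seq} are at most $m$, so the sequence ends exactly at $m$. Put $x=s(m-s)/(s+m)$. Then
\[ s_{i+1}-s_i=\max(1,\lfloor x\rfloor)\geq x/2 . \]
If $s\leq m/2$, then $x\geq s/3$, so $s$ grows by a factor of at least $7/6$. If $s\geq m/2$, then $x\geq(m-s)/3$, so the integer $m-s$ is multiplied by at most $5/6$. Hence $L=O(\log m)$.

\section{Computing the Sets in Certify}
\label{a_finite}

Let $Y$ be the finite set of vectors that occur in the final view of a non-faulty process $u$. We claim that $\Gamma_u$ and $\Gamma_u^+$ do not change if the intersections are restricted to scenarios all of whose vectors lie in $Y$.

For $\bfx\in\R^d$ and a scenario $\sigma$, obtain $\sigma^{\bfx}$ by replacing every vector outside $Y$ with $\bfx$, in all views. Equal views remain equal, and the actual view of $u$ is unchanged. So $\sigma^{\bfx}$ is a scenario with the same faults, and both $\Sigma_u$ and $\Sigma_u^+$ are closed under this operation.

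Let $\sigma\in\Sigma_u^+$, and recall that $\Sigma_u\subseteq\Sigma_u^+$. Some non-faulty process of $\sigma$ starts with a vector $\bfy\in Y$. Otherwise we would have $\hull(\sigma^{\bfx})=\{\bfx\}$ for every $\bfx$, contradicting $\Gamma_u^+\neq\emptyset$. The scenario $\sigma^{\bfy}$ uses only vectors of $Y$, and $\hull(\sigma^{\bfy})\subseteq\hull(\sigma)$. This proves the claim.

The same operation can be applied to a member of $\Sigma_u$ that witnesses membership in $\Sigma_u^+$, so the witness too may be taken to use only vectors of $Y$. There are finitely many such scenarios, and $u$ can list them. Both $\Gamma_u$ and $\Gamma_u^+$ are then finite intersections of explicitly given polytopes. Linear programming tests membership in $\Gamma_u$ and finds $\bfz_u$.

\section{Proof of Lemma \ref{l_mid}}
\label{a_mid}

Let $\bfx_1,\bfx_2\in Z$ and $\bfy_1,\bfy_2\in Z'$ be the pairs that define the two midpoints. Put $\alpha=\|\bfx_1-\bfx_2\|$ and $\beta=\|\bfy_1-\bfy_2\|$, and let $\delta$ be the distance between the midpoints. A point of $Z\cap Z'$ is within $\alpha$ of ${\rm mid}(Z)$ and within $\beta$ of ${\rm mid}(Z')$. Hence $\delta\leq\alpha+\beta$, and so $\alpha^2+\beta^2\geq\delta^2/2$. Expanding squares gives
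\[ 4D^2\ \geq\ \sum_{i=1}^2\sum_{j=1}^2\|\bfx_i-\bfy_j\|^2\ =\ 4\delta^2+\alpha^2+\beta^2\ \geq\ \frac92\,\delta^2 . \]
Therefore $\delta\leq\sqrt{8/9}\,D$.

\end{document}
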